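# ON THE SLACK VARIABLES OF CONTROL PROBLEMS WITH BOUNDED STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

## PREFACE

An inequality constraint in a control problem is often removed by equating the constraint function to a power of a new variable. That variable is then a root of a function which vanishes each time the trajectory meets the boundary, possibly infinitely often. This paper asks whether the root is regular enough to serve as a coordinate of an admissible arc.

## SUMMARY

We consider problems with first-order state constraints $\theta_i\ge0$, mixed constraints $R_j\ge0$, and data of Hölder class $\mathcal C^s$, $s\ge3$. Suppose that an extremal has a continuous control, that its active constraints are independent, and that a strengthened Clebsch condition holds. We prove that $\theta_i^{1/s}$ and $R_j^{1/(s-1)}$ are absolutely continuous along it, and we find the sharp weak Lebesgue classes of their derivatives. Nothing is assumed about the junction points. In particular, such an extremal lifts to an absolutely continuous arc of Berkovitz's Lagrange problem if the data are of class $C^{3,1}$. This can fail for data that are of class $C^{3,\alpha}$ for every $\alpha<1$.

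## 1. INTRODUCTION

In [1] Berkovitz converted a problem with the constraint $\theta(t,x)\ge0$ into a problem of Lagrange by a variant of Valentine's device [12]. He introduced a coordinate $\eta$ with $\theta=(\eta_+)^4$, where $\eta_+=\max(\eta,0)$, and treated the optimal curve as the projection of a piecewise smooth arc. This is more than can be expected. If $\int_{-2}^2x'^2dt$ is minimized subject to $\theta=x+t^2\ge0$ and $x(\pm2)=-3$, then $\theta=(|t|-1)_+^2$ along the solution, and $\eta'$ is unbounded. Here $\eta$ is at least absolutely continuous. We ask whether that remains true in general.

The known results do not decide the question. Under hypotheses like ours the control is Lipschitz (Hager [9]; see also [2], [3]). Hence $\theta(t,x(t))$ is of class $C^{1,1}$, and its square root is locally Lipschitz by Glaeser's inequality [8]. Higher roots of a $C^{1,1}$ function can have infinite variation. The $s$-th root of a function of class $\mathcal C^s$ is absolutely continuous; this goes back to Colombini, Jannelli and Spagnolo [5]. The integrability of its derivative was determined by Colombini and Lerner [6] for nonnegative functions and by Ghisi and Gobbino [7] in general. But $\theta(t,x(t))$ is usually not even $C^2$. Trélat and Mortari [11] describe the square-root slack at a single junction of finite order, whereas even $C^\infty$ data can produce infinitely many junctions.

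We shall show that the conclusions of [5]–[7] hold along a regular extremal, as defined in Sec. 2, just as if the curve were as smooth as the data. The main step is to prove that, for data of class $\mathcal C^s$ with $s\ge3$, the signed $(s-2)$-th roots of $\theta_i''$ and of the derivatives of the control and multipliers have bounded variation. For $s=3$ this parallels a theorem of Brezis and Kinderlehrer [4] on the scalar obstacle problem. The fourth root in [1] requires the stronger statement with $s=4$.

Two borrowed ideas enter the proof. The subdivision in Sec. 4 is in the spirit of those used for roots in [6] and [10]. The almost monotone quantity in Sec. 5 is modeled on Weiss's formula [13].

## 2. FORMULATION OF PROBLEM

If $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, we write $\mathcal C^s$ for $C^{k,\alpha}_{\rm loc}$. Thus $\mathcal C^4=C^{3,1}_{\rm loc}$. A function $F$ is in *weak $L^p$* if the set $\{|F|>\Lambda\}$ has measure at most $C\Lambda^{-p}$ for all $\Lambda>0$. For functions defined almost everywhere, $\sup$ and $\operatorname{Var}$ denote the essential supremum and essential variation. The letters $c,C$ denote positive constants that may change from line to line.

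**Problem I.** Among bounded measurable controls $u$, minimize $\int_{t_0}^{t_1}f(t,x,u)\,dt$ subject to given end conditions and to

$$x'=G(t,x,u),\qquad R(t,x,u)\ge0,\qquad \theta(t,x)\ge0. \tag{2.1}$$

The vectors $x,u,R,\theta$ may have any finite dimensions.

**Problem II.** Minimize $\int_{t_0}^{t_1}f(t,x,y')\,dt$, under the same end conditions, among arcs $(x,y,\xi,\eta)$ such that $x,y,\xi$ are Lipschitz, $\eta$ is absolutely continuous, and

$$x'=G(t,x,y'),\qquad R_j(t,x,y')=(\xi_j')^2,\qquad \theta_i(t,x)=(\eta_i)_+^4.$$

This is the Lagrange problem of [1] with a larger class of arcs. The last relation is written in integrated form.

Put

$$\phi=\theta_t+\theta_xG,\qquad L=\lambda_0f+\lambda G+\mu R+\nu\phi,$$

where $\lambda_0\ge0$ is constant. An *extremal* is a curve $Z(t)=(t,x,u,\lambda,\mu,\nu)$, with $x$ and $\lambda$ absolutely continuous, that satisfies (2.1) and

$$\lambda'=-L_x,\qquad L_u=0,\qquad \mu_j\le0,\qquad \mu_jR_j=0, \tag{2.2}$$

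and for which each $\nu_i$ is nondecreasing and is constant on every interval where $\theta_i>0$. These are the necessary conditions in the form used in [1], together with Gamkrelidze's sign condition on $\nu$. We call the extremal *regular* if the following hold on $[t_0,t_1]$.

**(A)** The functions $u,\mu,\nu$ are continuous.

**(B)** At each time, the vectors $\partial\phi_i/\partial u$ with $\theta_i=0$ and $\partial R_j/\partial u$ with $R_j=0$ are linearly independent.

**(C)** At each time, $e\cdot L_{uu}e>0$ for every $e\ne0$ such that $(\partial R_j/\partial u)e=0$ for all $j$ with $\mu_j\ne0$.

Condition (B) is the constraint condition of [1], stated for several state constraints. When it holds and $u$ is continuous, the equation $L_u=0$ shows that $\mu$ and $\nu$ have continuous representatives. Condition (C) holds, for example, whenever $L_{uu}$ is positive definite.

Through Sec. 7 we assume that $f,G,R,\theta$ are of class $\mathcal C^s$, $s\ge3$, and that $Z$ is a regular extremal. We set

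$$\sigma=s-2\ge1,\qquad \langle v\rangle=(\operatorname{sgn}v)\,|v|^{1/\sigma}.$$

## 3. ASSOCIATED COMPLEMENTARITY SYSTEM

Fix a time $t_*$. Let $I_*$ be a compact interval of length at most 1 that is a neighborhood of $t_*$ in $[t_0,t_1]$. We shorten $I_*$ as needed.

If $\mu_j(t_*)\ne0$, then $R_j=0$ on $I_*$. Add to $L$ a large multiple of the sum of the squares of these $R_j$. This does not affect (2.2). By (C) and Finsler's lemma, it makes $L_{uu}$ positive definite near $Z(t_*)$.

The multipliers of constraints inactive at $t_*$ are constant on $I_*$, and we treat them as fixed numbers. Number the active constraints $1,\dots,N$. Let $\mathcal S$ be the set of indices of state constraints and $\mathcal R$ that of mixed constraints. Put

$$(\chi_i,\pi_i)=(\phi_i,-\nu_i)\quad(i\in\mathcal S),\qquad (\chi_i,\pi_i)=(R_i,-\mu_i)\quad(i\in\mathcal R).$$

We now write $Z=(t,x,u,\lambda,\pi)$ and $w(t)=\chi(t,x(t),u(t))$. Along the curve,

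$$\begin{aligned}
i\in\mathcal S:&\quad \theta_i\ge0,\quad\theta_i'=w_i,\quad d\pi_i\le0,\quad\theta_i\,d\pi_i=0;\\
i\in\mathcal R:&\quad w_i\ge0,\quad\pi_i\ge0,\quad w_i\pi_i=0.
\end{aligned}\tag{3.1}$$

By (B), the symmetric matrix $M=\chi_uL_{uu}^{-1}\chi_u^T$ is positive definite near $Z(t_*)$.

We first give a short proof, under our hypotheses, of the known fact that $Z$ is Lipschitz. This is clear for $x$ and $\lambda$. Let $\Delta$ denote the increment between two times in $I_*$. Linearize the $C^1$ functions $L_u$ and $\chi$ at $Z(t_*)$. For any given $\varepsilon>0$ and sufficiently short $I_*$, we obtain

$$|\Delta u|\le C(|\Delta\pi|+|\Delta t|),\qquad |\Delta w-M(Z(t_*))\Delta\pi|\le\varepsilon|\Delta\pi|+C|\Delta t|.$$

Hence $\Delta w\cdot\Delta\pi\ge c|\Delta\pi|^2-C|\Delta t|^2$.

Let $J\subset I_*$ be an interval, and let a bar denote the mean over $J$. Then

$$\iint_{J\times J}\Delta w_i\,\Delta\pi_i=2|J|\int_J(w_i-\bar w_i)\pi_i\,dt\le0.$$

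Indeed, for $i\in\mathcal R$ the last integral equals $-\bar w_i\int_J\pi_i$. For $i\in\mathcal S$, integration by parts shows that it equals $\int_Jl\,d\pi_i$, where $l\ge0$ is the affine function agreeing with $\theta_i$ at the ends of $J$. It follows that $\int_J|\pi-\bar\pi|^2\le C|J|^3$. Comparing means over successive halves of $J$, as in Campanato's criterion, gives $|\pi-\bar\pi|\le C|J|$ on $J$. Thus $\pi$ and $u$ are Lipschitz.

We may therefore differentiate $L_u=0$ and solve for $u'$. Almost everywhere,

$$Z'=X(Z)+Y(Z)\pi',\qquad w'=b(Z)+M(Z)\pi'. \tag{3.2}$$

Since $L_u,\chi\in\mathcal C^{s-1}$ and $L_x\in\mathcal C^{s-2}$, the coefficients $X,Y,b,M$ are of class $\mathcal C^\sigma$. We consider them on a fixed closed ball that contains $Z(I_*)$ and on which $M$ is positive definite.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Consequently (3.1) implies

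$$w_i\pi_i'=0,\qquad w_i'\pi_i'=0\quad\text{a.e.} \tag{3.3}$$

For $A\subset\{1,\dots,N\}$, the linear equations

$$W=b+M\Pi,\qquad W_i=0\ \ (i\in A),\qquad \Pi_i=0\ \ (i\notin A)$$

have a unique solution $(W^A,\Pi^A)$, because the principal submatrices of $M$ are invertible. For the same reason, every pair $(W,\Pi)$ satisfies

$$|(W,\Pi)-(W^A,\Pi^A)|\le C\Big(|W-b-M\Pi|+\sum_{i\in A}|W_i|+\sum_{i\notin A}|\Pi_i|\Big). \tag{3.4}$$

By (3.3), the pair $(w',\pi')$ is almost everywhere one of these solutions. Hence

$$|w'|+|\pi'|\le C|b|. \tag{3.5}$$

We say that the index $i$ is *settled* on an interval if either $w_i'=0$ almost everywhere on it or $\pi_i'=0$ almost everywhere on it. Put

$$V=\big(w,(\pi_j)_{j\in\mathcal R}\big).$$

By (3.1), some index is settled on any open interval on which a component of $V$, or one of the $\theta_i$ with $i\in\mathcal S$, has no zero. For the component $w_i$ with $i\in\mathcal S$, this holds because a nonnegative strictly monotone function on an open interval is positive.

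A settled index can be eliminated from (3.2). If $\pi_i'=0$, we delete it. If $w_i'=0$, we substitute

$$\pi_i'=-M_{ii}^{-1}\Big(b_i+\sum_{j\ne i}M_{ij}\pi_j'\Big). \tag{3.6}$$

The remaining $N-1$ indices again satisfy relations of the form (3.1), (3.2), with coefficients in $\mathcal C^\sigma$. The new matrix $M$ is a principal submatrix or a Schur complement of the old one, so it is positive definite.

By a *system* we mean (3.1), (3.2) or any of the finitely many sets of relations obtained by successive eliminations. Relations (3.3)–(3.5) hold for each system. In Secs. 4–6, constants may depend on the coefficient functions, but never on the subinterval of $I_*$ on which a system holds.

## 4. A SUBDIVISION OF THE INTERVAL

Suppose that a system holds on a compact interval $I$. Let $a_0$ be a scalar function of $Z$ of class $\mathcal C^\sigma$, and put $a=(b,a_0)$. We shall divide the set where $a(Z(t))\ne0$ into intervals on which this vector is nearly constant.

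Write $\sigma=k+\alpha$ with $0<\alpha\le1$. Regarding the vector field $X$ as a differential operator, put

$$g_j(t)=(X^ja)(Z(t)),\qquad 0\le j\le k.$$

By (3.2) and (3.5),

$$|g_j'-g_{j+1}|\le C|g_0|\quad(j<k),\qquad |g_k(t)-g_k(t')|\le C|t-t'|^\alpha. \tag{4.1}$$

These inequalities take the place of smoothness of $g_0$.

Let $H=|I|^\sigma+\sup_I|g_0|$. Map $I$ affinely onto $[0,1]$ and multiply $g_j$ by $|I|^j/H$. Since $|I|\le1$, the inequalities (4.1) are preserved, and now $|g_0|\le1$. Repeated integration shows that $g_0$ differs by at most $C$ from the polynomial $\sum_jg_j(0)t^j/j!$. The coefficients of this polynomial are therefore bounded, and so $|g_j|\le C$ for all $j$.

Put $\Gamma_j=(g_0,\dots,g_j)$ and $\sigma_j=\sigma-j$. Fix $0<\varepsilon<1$. In each component of $\{\Gamma_j\ne0\}$, start at any point and mark off, in both directions, successive maximal intervals $J$ with

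$$\operatorname{Var}_J\Gamma_j\le\varepsilon m_J,\qquad m_J=\min_J|\Gamma_j|. \tag{4.2}$$

When $j=k\ge1$, we use the oscillation in place of the variation. In all other cases $\Gamma_j$ is Lipschitz. Equality holds in (4.2) except on at most two intervals, which contain an end of $[0,1]$. The division points can accumulate only at zeros of $\Gamma_j$, so the intervals cover $\{\Gamma_j\ne0\}$.

We prove by descending induction on $j$ that, for every $\varepsilon$,

$$\sum_Jm_J^{1/\sigma_j}\le C_\varepsilon. \tag{4.3}$$

The two exceptional intervals contribute at most $C$. For $j=k$, equality in (4.2) gives $\varepsilon m_J\le C|J|^\alpha$, and (4.3) follows.

Let $j<k$. On an interval where equality holds in (4.2),

$$m_J^{1/\sigma_j}\le C_\varepsilon\int_J|\Gamma_j'|\,|\Gamma_j|^{1/\sigma_j-1}dt.$$

It therefore suffices to show that

$$\int_{\{\Gamma_j\ne0\}}|\Gamma_j'|\,|\Gamma_j|^{1/\sigma_j-1}dt\le C. \tag{4.4}$$

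Take the subdivision for $\Gamma_{j+1}$ with a small fixed parameter $\varepsilon_0$. It covers $\{\Gamma_j\ne0\}$. Let $J$ be one of its intervals and let $m=\min_J|\Gamma_{j+1}|$. By (4.1), $|\Gamma_j'|\le Cm$ on $J$. If $|\Gamma_j|\ge\varepsilon_0m$ throughout $J$, the integrand in (4.4) is bounded, and $J$ contributes at most $C|J|$.

Otherwise $|\Gamma_j|\le2\varepsilon_0m$ throughout $J$. If $\varepsilon_0$ is small, one component of $g_{j+1}$ then has a fixed sign and modulus at least $cm$ on $J$. By (4.1), for small $\varepsilon_0$ the corresponding component $h$ of $g_j$ is monotone, with $cm\le|h'|\le Cm$. Since $\sigma_j=\sigma_{j+1}+1>1$, the contribution of $J$ is at most

$$C\int_J|h'|\,|h|^{1/\sigma_j-1}dt\le C(m|J|)^{1/\sigma_j}\le C\big(m^{1/\sigma_{j+1}}+|J|\big).$$

The last step is Young's inequality. Summing over $J$ and using (4.3) for $j+1$ proves (4.4).

Taking $j=0$ and returning to the original scale, we have the following result.

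**Lemma 1.** *Let a system hold on a compact interval $I$, let $a=(b,a_0)$ with $a_0\in\mathcal C^\sigma$, and let $0<\varepsilon<1$. Then $\{t\in I:a(Z(t))\ne0\}$ is a countable union of nonoverlapping compact intervals $J$ such that, with $m_J=\min_J|a(Z)|$,*

$$\operatorname{Var}_Ja(Z)\le\varepsilon m_J,\qquad \sum_Jm_J^{1/\sigma}\le C_\varepsilon\Big(|I|+\sup_I|a(Z)|^{1/\sigma}\Big).$$

## 5. A SEGMENT ON WHICH $b$ VARIES LITTLE

Suppose that a system with $N\ge1$ holds on a compact interval $I$. Regard $b$ and $M$ as Lipschitz functions of $t$, and assume that

$$b\ne0\ \text{on }I,\qquad \operatorname{Var}_Ib\le\min_I|b|. \tag{5.1}$$

We shall cut $I$ into a bounded number of intervals, on each of which an index is settled. Only (3.1) and the second equation of (3.2) are needed. After dividing $\theta,w,\pi,b$ by $\min_I|b|$, we have

$$1\le|b|\le2,\qquad\operatorname{Var}_Ib\le1,\qquad |w'|+|\pi'|+|M'|\le C.$$

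**A monotone linear form.** We first cut $I$ into boundedly many intervals, on each of which either an index is settled or there is a linear form $\ell$ with

$$|\ell|\le C,\qquad \frac d{dt}\ell(V)\ge c\quad\text{a.e.} \tag{5.2}$$

The curve $(M(t),b(t))$ has bounded length. It lies in a fixed compact set of pairs with $M$ positive definite and $b\ne0$. By taking a finite cover of this set and a Lebesgue number for the cover, we may assume that the curve stays within $\varepsilon$ of a fixed pair $(M_0,b_0)$. Both $\varepsilon$ and the constants in (5.2) may depend on that pair. With $\rho=M_0^{-1}b_0\ne0$, we have

$$M_0^{-1}w'=\rho+\pi'+O(\varepsilon).$$

If $\rho_j\ne0$ for some $j\in\mathcal R$, take $\ell(V)=(\operatorname{sgn}\rho_j)\big((M_0^{-1}w)_j-\pi_j\big)$. If $\rho_i<0$ for some $i\in\mathcal S$, take $\ell(V)=-(M_0^{-1}w)_i$ and use $\pi_i'\le0$. In either case (5.2) holds for small $\varepsilon$.

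In the remaining case $\rho$ is nonnegative and supported in $\mathcal S$. Let $q=\sum_{\mathcal S}\rho_i\theta_i\ge0$. By (3.3),

$$q''=\rho\cdot w'=(\rho+\pi')\cdot w'=(\rho+\pi')\cdot M_0(\rho+\pi')+O(\varepsilon).$$

Where $q>0$, there is an index with $\rho_i>0$ and $\theta_i>0$, and hence with $\pi_i'=0$. For small $\varepsilon$ it follows that $q''\ge c$ almost everywhere on $\{q>0\}$. Also $q''=0$ almost everywhere on $\{q=0\}$. Thus $q$ is convex, and its zero set is an interval, possibly empty or degenerate. Any index with $\rho_i>0$ is settled there. On the remaining intervals, of which there are at most two, (5.2) holds with $\ell(V)=\rho\cdot w$.

**Choice of origin.** Consider an interval on which (5.2) holds. Let $\delta<1/2$ be a small positive number, to be fixed at the end. The constants $c,C$ below do not depend on $\delta$. After at most $C/\delta$ further cuts, we may assume that the length of the interval and the variation of $b$ on it are at most $\delta$. We also cut at the zero of $\ell(V)$, if there is one.

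Reversing time and changing the signs of $w_i,\pi_i$ for $i\in\mathcal S$ preserves (3.1) and $|V|$. It replaces $(M,b)$ by $(DMD,-Db)$, where $D$ is a diagonal matrix of signs. We may therefore assume that the interval is $[0,T]$, with $T\le\delta$, and that

$$|V(t)|\ge ct. \tag{5.3}$$

Since $|V'|\le C$, for each $t>0$ some component of $V$ has no zero on $[t,(1+c)t]\cap[0,T]$. This gives the following fact.

**(5.4)** *For $t>0$ and $\Lambda>1$, the set $[t,\Lambda t]\cap[0,T]$ can be cut into at most $C(1+\log\Lambda)$ intervals, on each of which an index is settled.*

Add constants to the $\pi_i$, $i\in\mathcal S$, so that they vanish at $0$. They are then nonpositive. Write $\theta=(\theta_i)_{i\in\mathcal S}$ and put

$$r=|V(0)|+|\theta(0)|^{1/2}.$$

If $r>0$, then either $|V(0)|\ge r/2$ or $|\theta(0)|\ge r^2/4$. For $t\le r$ we have $|V'|\le C$ and $|\theta'|\le Cr$. Hence an index is settled on $[0,cr]\cap[0,T]$. Together with (5.4), this disposes of $[0,r/\delta]\cap[0,T]$. We may thus assume $r/\delta<T$, the case $r=0$ being allowed. For $r<t\le T$,

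$$|w|+|\pi|\le Ct,\qquad|\theta|\le Ct^2. \tag{5.5}$$

**An almost monotone quantity.** Put

$$B(t)=\int_0^tb\,d\tau,\qquad E=w-B-M(0)\pi.$$

Since $|E(0)|\le Cr$ and $E'=(M-M(0))\pi'$, we have $|E|\le C(r+t^2)$. Define

$$K=\tfrac12\pi\cdot M(0)\pi+B\cdot\pi,\qquad P=\sum_{i\in\mathcal S}\pi_i\theta_i\le0,\qquad \Psi=\frac K{t^2}+\frac P{t^3}.$$

From (3.1) and (3.3) we get $P'=\pi\cdot w$ and $K'=b\cdot\pi-E\cdot\pi'$. Therefore

$$tK'-2K=-\pi\cdot w+(tb-B)\cdot\pi+E\cdot(\pi-t\pi'),$$

and

$$\Psi'=-\frac{3P}{t^4}+\frac{(tb-B)\cdot\pi+E\cdot(\pi-t\pi')}{t^3}. \tag{5.6}$$

We have $tb-B=\int_0^t\tau b'(\tau)\,d\tau$, so Fubini's theorem gives

$$\int_0^T|tb-B|\,t^{-2}dt\le\operatorname{Var}b\le1.$$

By (5.5) and the bound on $E$, the modulus of the last term of (5.6) thus has integral at most $C$ over $(r,T)$. Also $|\Psi|\le C$ there. Integration of (5.6) yields

$$\int_r^T\sum_{i\in\mathcal S}|\pi_i|\,\theta_i\,\frac{dt}{t^4}\le C. \tag{5.7}$$

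**The remaining scales.** Call a time $t\in(r/\delta,T]$ *exceptional* if $|w_i(t)|\ge\delta t$ and $|\pi_i(t)|\ge\delta t$ for some $i$. By (3.1), such an index belongs to $\mathcal S$. Both moduli remain at least $\delta t/2$ on an interval

$$[(1-c\delta)t,\,t]\subset[t/2,t]\subset(r,T].$$

There $\theta_i$ is nonnegative and monotone, with slope of modulus at least $\delta t/2$. This interval therefore contributes at least $c\delta^4$ to (5.7).

It follows that at most $C\delta^{-4}$ of the intervals $[2^{-n-1}T,2^{-n}T]$ contain an exceptional time. These are handled by (5.4). The rest of $(r/\delta,T]$ consists of at most $1+C\delta^{-4}$ intervals. Let $J$ be one of them. On $J$, the pair $(W,\Pi)=(w,\pi)/t$ satisfies

$$|W-b(0)-M(0)\Pi|\le C\delta,\qquad \min(|W_i|,|\Pi_i|)\le\delta\quad\text{for all }i.$$

By (3.4), it lies in a union of $2^N$ fixed balls of radius $C\delta$. Its range is connected, and so has diameter at most $2^{N+1}C\delta$. By (5.3), at any chosen point of $J$ some component of $V/t$ has modulus at least $c$. If $\delta$ is fixed small enough, that component has no zero on $J$. Hence an index is settled on $J$.

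We have proved the following.

**Lemma 2.** *For each system with $N\ge1$ there is a number $n_0$ with this property. Every compact interval on which the system and (5.1) hold can be cut into at most $n_0$ intervals, on each of which some index is settled.*

## 6. INDUCTION ON THE NUMBER OF CONSTRAINTS

Suppose that a system holds on a compact interval $I$, and let

$$v=a_0(Z)+a_1(Z)\cdot\pi',\qquad a_0,a_1\in\mathcal C^\sigma. \tag{6.1}$$

Put $a=(b,a_0)$. We prove by induction on $N\ge0$ that

$$\operatorname{Var}_I\langle v\rangle\le C\Big(|I|+\sup_I|a(Z)|^{1/\sigma}\Big), \tag{6.2}$$

with $C$ independent of $I$.

Apply Lemma 1 with a small fixed $\varepsilon$. By (3.5), $|v|\le C|a|$. Hence $\langle v\rangle=\sum_J\langle v\rangle1_J$ almost everywhere, and

$$\operatorname{Var}_I\langle v\rangle\le\sum_J\big(\operatorname{Var}_J\langle v\rangle+Cm_J^{1/\sigma}\big).$$

It is therefore enough to show, for each $J$ and $m=m_J$, that

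$$\operatorname{Var}_J\langle v\rangle\le C\big(|J|+m^{1/\sigma}\big). \tag{6.3}$$

Suppose first that $N\ge1$ and $\min_J|b|\ge\varepsilon m$. Then (5.1) holds on $J$. Cut $J$ according to Lemma 2, and eliminate a settled index on each piece. By (3.6), $v$ retains the form (6.1), and the new vector $a$ has modulus at most $Cm$. The induction hypothesis bounds the variation on each piece by the right side of (6.3). The jumps at the boundedly many cuts are each at most $Cm^{1/\sigma}$. This proves (6.3) in the first case.

If $a_0=0$ and $N\ge1$, the first case always occurs. Thus (6.2) is now established for each function $v=\pi_i'$ of the present system.

Suppose next that $N=0$ or that $\min_J|b|<\varepsilon m$. Then $|b|\le2\varepsilon m$ on $J$. If $\varepsilon$ is small, $a_0$ has a fixed sign on $J$, $|a_0|\ge m/2$, and $|a_1\cdot\pi'|\le m/4$. So $v$ has a fixed sign and $|v|\ge m/4$. Since $a_1(Z)$ is Lipschitz,

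$$\operatorname{Var}_J\langle v\rangle\le Cm^{1/\sigma-1}\operatorname{Var}_Jv\le Cm^{1/\sigma-1}\Big(m+\sum_i\operatorname{Var}_J\pi_i'\Big).$$

The sum is empty if $N=0$. Otherwise we use $|\pi_i'|\le Cm$ and the estimate already established for $\pi_i'$ to get

$$\operatorname{Var}_J\pi_i'\le Cm^{1-1/\sigma}\operatorname{Var}_J\langle\pi_i'\rangle\le Cm^{1-1/\sigma}\big(|J|+m^{1/\sigma}\big).$$

This gives (6.3) and completes the induction.

If $\Phi\in\mathcal C^{s-1}$, then by (3.2) the derivative of $\Phi(Z(t))$ has the form (6.1), so (6.2) applies to it. In particular, $Z'$ and $w'$ have one-sided limits.

Let brackets denote jumps at a given time. From $[w']=M[\pi']$ we get

$$c\,|[\pi']|^2\le\sum_i[\pi_i']\,[w_i'].$$

If both one-sided limits of $\pi_i'$ are nonzero, then $[w_i']=0$ by (3.3). Otherwise $|[\pi_i']|=|[\langle\pi_i'\rangle]|^\sigma$. Since $|[w']|\le C|[\pi']|$ and $[Z']=Y[\pi']$, it follows that

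$$|[Z']|^{1/\sigma}\le C\sum_i|[\langle\pi_i'\rangle]|.$$

The right side is summable over all jump times, by (6.2).

Finitely many intervals $I_*$ cover $[t_0,t_1]$, and we obtain the following theorem.

**Theorem 1.** *Let $f,G,R,\theta$ be of class $\mathcal C^s$, $s\ge3$, and let $Z$ be a regular extremal. For every real function $\Phi$ of class $\mathcal C^{s-1}$ near the extremal, $\Phi(Z(t))$ is Lipschitz. If $v$ is its derivative, then $(\operatorname{sgn}v)|v|^{1/(s-2)}$ has bounded variation on $[t_0,t_1]$. Moreover,*

$$\sum_{t_0<\tau<t_1}|Z'(\tau+)-Z'(\tau-)|^{1/(s-2)}<\infty. \tag{6.4}$$

**Remark 1.** In [1] the junction points are assumed to be finite in number. Inequality (6.4) is a form of this assumption that holds automatically. For $C^\infty$ data it implies that the $n$-th largest jump of $u'$ decreases faster than every power of $1/n$.

## 7. THE SLACK VARIABLES

We now pass from roots of a derivative to roots of its primitives. Let $\sigma\ge1$, and let $\langle v\rangle$ have bounded variation on $[t_0,t_1]$. Choose a representative of finite pointwise variation.

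Suppose first that $F$ is Lipschitz and $F'=v$. Let $J_n$ be the components of the interiors of $\{v>0\}$ and $\{v<0\}$. They cover $\{v\ne0\}$ apart from a countable set. Put $h_n=\sup_{J_n}|v|$. Between two components on which $v>0$ there is a point with $v\le0$, and similarly for the other sign. Hence

$$\sum_nh_n^{1/\sigma}<\infty. \tag{7.1}$$

The function $\zeta=(\operatorname{sgn}F)|F|^{1/(\sigma+1)}$ is monotone on $J_n$ and satisfies $|\zeta'|\le h_n|\zeta|^{-\sigma}$ there. Thus $|\zeta'|>\Lambda$ implies $|\zeta|\le(h_n/\Lambda)^{1/\sigma}$. By monotonicity,

$$\operatorname{meas}\{t\in J_n:|\zeta'|>\Lambda\}\le2h_n^{1/\sigma}\Lambda^{-1-1/\sigma}.$$

Almost everywhere in the rest of $\{F\ne0\}$ we have $\zeta'=0$. By (7.1), $\zeta'$ is in weak $L^{1+1/\sigma}$ on $\{F\ne0\}$, and hence is integrable there.

A continuous function that is locally absolutely continuous off its zero set, with derivative integrable there, is absolutely continuous. Its derivative vanishes almost everywhere on the zero set. Thus $\zeta$ is absolutely continuous, with derivative in weak $L^{(\sigma+1)/\sigma}$.

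Suppose next that $F\in C^{1,1}$ and $F''=v$. Apply the preceding result to $F'$, and then apply it to $F$ with $\sigma+1$ in place of $\sigma$. We find that $|F|^{1/(\sigma+2)}$ is absolutely continuous, with derivative in weak $L^{(\sigma+2)/(\sigma+1)}$.

Suppose in addition that $F\ge0$, and now put $\zeta=F^{1/(\sigma+2)}$. Let $J_n$ be the components of $\{F'\ne0\}$ in $(t_0,t_1)$, and again put $h_n=\sup_{J_n}|v|$. With at most two exceptions, $F'$ vanishes at both ends of $J_n$. Then $v$ takes both signs in $J_n$, so that $h_n^{1/\sigma}\le\operatorname{Var}_{J_n}\langle v\rangle$. Hence (7.1) holds again.

On a nonexceptional $J_n$, integrate $(F'^2)'=2F'v$ from the end at which $F$ is least. This gives $F'^2\le2h_nF$, and therefore $|\zeta'|\le h_n^{1/2}\zeta^{-\sigma/2}$. As before,

$$\operatorname{meas}\{t\in J_n:|\zeta'|>\Lambda\}\le h_n^{1/\sigma}\Lambda^{-1-2/\sigma}.$$

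On a compact subinterval of $(t_0,t_1)$, the two exceptional components obey the same estimate with a constant in place of $h_n$. Indeed, for large $C$ we may take $\tau=-F'(t)/C$ in

$$0\le F(t+\tau)\le F(t)+\tau F'(t)+\tfrac12C\tau^2,$$

which gives Glaeser's inequality $F'^2\le2CF$. Summing over $n$, we find that $\zeta'$ is in weak $L^{(\sigma+2)/\sigma}$ on each such subinterval.

Finally, if $\Theta(t,x)\in\mathcal C^s$, its derivative along the extremal is $\Theta_t+\Theta_xG$, a function of $Z$ of class $\mathcal C^{s-1}$. Combining these observations with Theorem 1 gives the following result.

**Theorem 2.** *Let $f,G,R,\theta$ be of class $\mathcal C^s$, $s\ge3$, and let $Z$ be a regular extremal.*

*(i) If $\Phi\in\mathcal C^{s-1}$, then $|\Phi(Z(t))|^{1/(s-1)}$ is absolutely continuous on $[t_0,t_1]$, with derivative in weak $L^{(s-1)/(s-2)}$. This applies to each $R_j$ and each $\mu_j$.*

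*(ii) If $\Theta\in\mathcal C^s$, then $|\Theta(t,x(t))|^{1/s}$ is absolutely continuous on $[t_0,t_1]$, with derivative in weak $L^{s/(s-1)}$. If $\Theta\ge0$ along the curve, the derivative is in weak $L^{s/(s-2)}$ on compact subintervals of $(t_0,t_1)$. This applies to each $\theta_i$.*

**Remark 2.** For $C^\infty$ data, every positive power of every constraint function is therefore absolutely continuous along a regular extremal.

## 8. EXAMPLES

Fix $s\ge3$ and let $\sigma=s-2$. We show that the smoothness exponent in Theorems 1 and 2 cannot be lowered, and that the weak Lebesgue classes cannot be replaced by strong ones.

**A state constraint.** Choose an even $C^\infty$ function $\beta$, supported in $[-2,2]$, that is negative for $|t|<1/2$, positive for $1/2<|t|<2$, and satisfies $\int_{-1}^1\beta=0$. Put

$$Q(t)=\int_{-1}^t(t-\tau)\beta(\tau)\,d\tau\quad(|t|\le1),\qquad Q(t)=0\quad(|t|>1).$$

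Then $Q\in C^{1,1}$, $Q>0$ on $(-1,1)$, and $Q''=\beta\,1_{(-1,1)}$.

For $n\ge2$ let $d_n=\kappa/(n\log^2n)$. For small $\kappa$ we can place disjoint intervals $[\tau_n-2d_n,\tau_n+2d_n]$, in increasing order, in $[1/4,3/4]$. Given positive numbers $c_n\to0$, define

$$\omega''(t)=\sum_nc_n\beta\Big(\frac{t-\tau_n}{d_n}\Big),\quad\omega(0)=\omega'(0)=0,\qquad \vartheta(t)=\sum_nc_nd_n^2\,Q\Big(\frac{t-\tau_n}{d_n}\Big).$$

Let $x^*=\vartheta-\omega$, and consider the problem

$$\text{minimize }\ \tfrac12\int_0^1u^2dt,\qquad x'=u,\qquad \theta=x+\omega(t)\ge0, \tag{8.1}$$

with $x=x^*$ at both ends.

We have $(x^*)''\le0$, with equality where $\vartheta>0$. Thus $x^*$ gives a regular extremal with $\lambda_0=1$, $\lambda=0$ and $\nu=-(x^*)'$, along which $\theta=\vartheta$. It is the unique solution, since the cost of any admissible $x$ exceeds that of $x^*$ by

$$\tfrac12\int_0^1\big(x'-(x^*)'\big)^2dt+\int_0^1\nu'\,(x+\omega)\,dt.$$

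Take $c_n=n^{-\sigma}\log^4n$. Then $c_nd_n^{-\sigma'}\to0$ for every $\sigma'<\sigma$, so the data belong to $\mathcal C^{s'}$ for every $s'<s$. However,

$$\operatorname{Var}\vartheta^{1/s}\ge c\sum_n(c_nd_n^2)^{1/s}=c\,\kappa^{2/s}\sum_n\frac1n=\infty. \tag{8.2}$$

Moreover, $u'$ and $\vartheta''$ each jump between $0$ and a value of modulus $c_n\beta(1)$ at $\tau_n\pm d_n$, and $\sum c_n^{1/\sigma}=\infty$. Hence the variation bound of Theorem 1 and (6.4) fail as well.

Next take $c_n=e^{-n}$. The data are then $C^\infty$, and there are infinitely many junctions. Just to the right of $\tau=\tau_n-d_n$, the derivative of $\vartheta^{1/s}$ is comparable to $(t-\tau)^{2/s-1}$. It is not in $L^{s/(s-2)}$.

The exponent $s/(s-1)$ at the ends is also sharp. For $f=u^2$, $G=u$, $\theta=x$, $x(0)=0$ and $x(1)=1$, the solution has $\theta=t$.

**A mixed constraint.** Let $\varrho\ge0$ be a sum of rescaled copies of a smooth bump, supported in the same intervals and of heights $\kappa' n^{-(s-1)}$. Choose $\kappa'>0$ so small that $|\varrho'|\le1/2$. Put $U(t)=t+\varrho(t)$ and take

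$$f=\int_0^uU^{-1}(z)\,dz-tu,\qquad G=u,\qquad R=u-t$$

on $[0,1]$, with $x(1)$ free. The data belong to $\mathcal C^{s'}$ for every $s'<s$. The control $u=U(t)$ minimizes $f$ pointwise and gives a regular extremal with $\lambda_0=1$ and $\lambda=\mu=0$. Along it $R^{1/(s-1)}=\varrho^{1/(s-1)}$, which has infinite variation.

For $f=(u-t)^2$ and $G=R=u$ on $[-1,1]$, with $x(1)$ free, the solution has $R=t_+$. The derivative of $R^{1/(s-1)}$ is then not in $L^{(s-1)/(s-2)}$.

## 9. CONCLUSION

We return to Problem II. Each of its arcs projects to an admissible curve of Problem I with the same cost. Conversely, an admissible curve has the lift

$$y'=u,\qquad \xi_j'=R_j^{1/2},\qquad\eta_i=\theta_i^{1/4} \tag{9.1}$$

provided that the last functions are absolutely continuous. For a regular extremal with data in $\mathcal C^4$, Theorem 2 with $s=4$ shows that they are. The same theorem with $s=3$ describes $\xi'$.

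Now consider (8.1) with $s=4$ and $c_n=n^{-2}\log^4n$. Along $x^*+\varepsilon t(1-t)$, with $\varepsilon>0$, the function $\theta$ is Lipschitz, positive on $(0,1)$, and equal to $\varepsilon t(1-t)$ near the ends. These curves therefore have lifts. Letting $\varepsilon\to0$ shows that Problems I and II have the same infimum. A minimizing arc of Problem II would project onto $x^*$, and $\eta_+=\vartheta^{1/4}$ would then have bounded variation. This contradicts (8.2).

The question raised in Sec. 1 thus has the following answer.

**Theorem 3.** *(i) Let $f,G,R,\theta$ be of class $C^{3,1}$, and let Problem I have a solution that belongs to a regular extremal. Then (9.1) defines a solution of Problem II, whatever the set of junction points. The derivative $\eta'$ is in weak $L^{4/3}$ on $[t_0,t_1]$ and in weak $L^2$ on compact subintervals of $(t_0,t_1)$. The function $\xi'$ is absolutely continuous, and $\xi''$ is in weak $L^2$. None of these weak classes can be replaced by the corresponding Lebesgue space, even for $C^\infty$ data.*

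*(ii) There is a strictly convex problem, with one state constraint and data of class $C^{3,\alpha}$ for every $\alpha<1$, whose unique solution belongs to a regular extremal, and for which Problem II has the same infimum as Problem I but does not attain it.*

**Remark 3.** In example (ii), $u'$ and $\theta''$ have bounded variation, by Theorem 1 with $s=3$. Bounded variation of these functions themselves is thus not enough to lift the curve.

**Remark 4.** Condition (C) cannot be omitted. Let $x^*\ge0$ be a $C^1$ function whose fourth root has infinite variation, and let $f(t,x)\ge0$ be a $C^\infty$ function vanishing exactly on its graph. Take $G=u$ and $\theta=x$. Then $x^*$ is the unique solution with its end values. It satisfies (A) and (B) with $\lambda_0=1$ and $\lambda=\nu=0$, but it has no lift.
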